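# FASTER EXACT RANKING VERIFICATION UNDER SHARED MIN–MAX NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a feature is min–max normalized within a query, all scores depend on the same two extrema, so certifying a top-$k$ set requires joint reasoning. Consider $m$ candidates with one uncertain feature each, piecewise-constant score profiles, and a closed system of difference constraints with a negative bound. The existing exact verifier spends order $m^2$ operations per compared pair, and order $m^4$ when $k=m/2$. We construct the attainable values of a pair in $O(m\log m)$ operations after $O(m^2)$ preparation per candidate. For profiles with $O(m)$ cells, verification then costs $O(m^3\log m)$ arithmetic operations for every $k$. It is linear in the input when $k$ and the selected profiles are bounded. When $k$ and a common profile size are fixed powers of $m$, our exponent is optimal among combinatorial algorithms, assuming the combinatorial 4-clique hypothesis. We also prove that, for fixed $d\ge2$, the attainable values of $d$ candidates form a set with $\Theta(m^{d-1})$ vertices in the worst case.

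## 1 INTRODUCTION

Tree-ensemble rankers often read features that have been rescaled to $[0,1]$ over the candidate pool. If one raw feature is uncertain and the other inputs are fixed, each score is a step function of one normalized value. These values are dependent, because they share a minimum and a range. A verifier must decide whether any feasible raw vector changes the selected top-$k$ set.

Anonymous (2027) solved this problem for uncertainty given by difference constraints. When some bound is negative, their Theorem 2 shows that the normalized values of two candidates fill a planar *pair image* with $O(m)$ edges, and constructs it in $O(m^2)$ operations. Their Theorem 3 gives a complete verifier whose bound charges at least $m^2$ to each of the $k(m-k)$ compared pairs. The quadratic term comes from examining the possible identities of the minimum and the maximum together.

We remove that term under the same assumptions and cost model. The main observation is that, on most parts of a pair image, the identity of one extremum is forced. On the one remaining part, $O(m)$ choices of extrema suffice, and tables shared between pairs locate them.

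There are three contributions. First, we construct all pair images in $O(m^3\log m)$ operations, within a logarithm of their worst-case total size (Theorem 3). Second, we lower the geometric cost of verification from $O(m^4)$ to at most $O(m^3\log m)$, with smaller bounds for short profiles and a matching conditional exponent for combinatorial algorithms (Theorems 4 and 6). Third, we extend the sharp complexity bound from pairs to any fixed number of candidates (Theorem 7).

## 2 NORMALIZED ZONES AND LEAST RANGES

Let $B$ be a finite rational $m\times m$ matrix that is *closed*: $B_{vv}=0$ and $B_{vw}\le B_{vt}+B_{tw}$. Its zone is $\mathcal P(B)=\{r:r_v-r_w\le B_{vw}\}$. Put

$$g=\min B,\qquad \bar B=\max B,\qquad b_v=\min_wB_{vw},\qquad c_v=\min_wB_{wv}.$$

Throughout, $B$ is *signed*, meaning $g<0$. Every feasible vector then has range $T=\max r-\min r$ in $[-g,\bar B]$ and normalized coordinates $z_v=(r_v-\min r)/T$. For a set $V$ of candidates, write

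$$\mathcal Q_V=\{(z_v(r))_{v\in V}:r\in\mathcal P(B)\}.$$

**Extrema roles.** Let $\mathcal A=\{a:c_a=0\}$ and $\mathcal H=\{h:b_h=0\}$. A *role* is a pair $(a,h)\in\mathcal A\times\mathcal H$, proposing $a$ as the minimum and $h$ as the maximum. All entries $B_{va}$ and $B_{hv}$ are nonnegative. A nonempty box $\prod_{v\in V}[l_v,u_v]\subseteq[0,1]^V$ is *attained at $T$* if a feasible vector of range $T$ normalizes into it. For two candidates, the following criterion is that of Anonymous (2027, Appendix B.9).

**Lemma 1 (Least range).** *The box is attained at $T$ if and only if, for all $v\in V$ and $w\in V\setminus\{v\}$,*

$$-T\le g,\qquad (l_v-1)T\le b_v,\qquad -u_vT\le c_v,\qquad (l_v-u_w)T\le B_{vw},\tag{C}$$

*and some role satisfies, for all $v\in V$,*

$$l_vT\le B_{va},\qquad (1-u_v)T\le B_{hv},\qquad T\le B_{ha}.\tag{R}$$

*An attained box is attained at the least solution of (C). This is the only solution at which an inequality with negative right side is tight.*

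**Lemma 2 (Forced extrema).** *Let $V=\{i,j\}$ and let $T$ satisfy (C). In each case below, and likewise with $i,j$ exchanged, the stated condition is equivalent to attainment at $T$.*

| Case | Tight inequality | Condition |
|---|---|---|
| global | $-T=g$ | always true |
| row | $(l_i-1)T=b_i$ | some $a\in\mathcal A$ has $l_iT\le B_{ia}$ and $l_jT\le B_{ja}$ |
| column | $-u_iT=c_i$ | some $h\in\mathcal H$ has $(1-u_i)T\le B_{hi}$ and $(1-u_j)T\le B_{hj}$ |
| cross | $(l_i-u_j)T=B_{ij}$ | some role has $l_iT\le B_{ia}$, $(1-u_j)T\le B_{hj}$ and $T\le B_{ha}$ |

The global and cross cases appear in Anonymous (2027, Appendix B.10). The row and column conditions there range over both extrema, whereas ours range over one. In the row case, candidate $i$ is as close to the maximum as the zone allows, so the candidate responsible for that limit must itself be a maximum. Appendix A proves both lemmas.

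## 3 FASTER VERIFICATION OF NORMALIZED RANKINGS

**Theorem 3 (Pair images from shared tables).** *Let $B$ be closed and signed. Each candidate has a table, built in $O(m^2)$ operations, such that $\mathcal Q_{ij}$ can be constructed from the tables of $i$ and $j$ in $O(m\log m)$ operations. The result has at most six pieces with $O(m)$ edges in total, and each piece has interval fibers in both coordinate directions. All pair images together cost $O(m^3\log m)$, and their total size is $\Theta(m^3)$ in the worst case.*

Preparation cannot be avoided: a deterministic construction of even one image must read $\Omega(m^2)$ entries of $B$ in the worst case (Appendix C.3).

**Profiles and charged costs.** Candidate $i$ supplies an ordered partition of $[0,1]$ into $P_i$ intervals, called cells, with a score on each. Endpoints are rational and may be open or closed, and singleton cells are allowed. A fixed priority breaks score ties. A set $S$ of size $k$, with $0<k<m$, is *invariant* if it is the top-$k$ set at every feasible vector. Put

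$$\kappa=\min\{k,m-k\},\qquad N=\sum_iP_i,\qquad N_*=\min\Big\{\sum_{i\in S}P_i,\sum_{j\notin S}P_j\Big\},\qquad \Sigma=\sum_{i\in S,\,j\notin S}(P_i+P_j).$$

As in the earlier work, we count arithmetic, comparison and word-RAM operations after closure and profile construction, and exclude bit costs.

**Theorem 4 (Complete verification).** *For closed signed $B$ and supplied profiles, invariance of $S$ can be decided deterministically in*

$$O\big(m^2\min\{N_*,\ m+\kappa\log m\}+\Sigma\big)\tag{1}$$

*operations and $O(\kappa m^2+N)$ working words. If $S$ is not invariant, the algorithm returns a rational vector in $\mathcal P(B)$ that selects another set. When $N_*=O(1)$, the cost is $O(m^2+N)$, which is linear in the input.*

For $g=0$, Theorem 3 of Anonymous (2027) already gives $O(m^2+\Sigma)$. Hence (1) holds for every closed matrix.

**Corollary 5 (Acceleration by matrix products).** *With additional storage, the task in Theorem 4 can also be solved in*

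*(a) $\kappa^{2/3}m^{11/4+o(1)}+O(\Sigma)$ operations;*

*(b) $O((N/m)^2m^{21/8-\eta_0})$ operations, for an absolute constant $\eta_0>0$.*

**From quadratically many roles to linearly many.** After Lemma 2, only the cross case involves two unknown extrema. It asks for maxima of $B_{ha}$ over a prefix of one sorted list times a prefix of another. The first list depends only on $i$ and the second only on $j$, so one table lookup extends either prefix by one element. A quadtree reaches all relevant pairs of prefixes in $O(m\log m)$ such steps. Appendix B gives the proofs.

Table 1: Operation bounds for signed zones with $P$ cells per profile, up to constant factors.

| Task | Anonymous (2027) | Theorems 3 and 4 | Corollary 5 |
|---|---|---|---|
| All pair images | $m^4$ | $m^3\log m$ | |
| Verify, $\kappa=\Theta(m)$, $P=\Theta(m)$ | $m^4$ | $m^3\log m$ | |
| Verify, $\kappa=\Theta(m)$, $P=O(1)$ | $m^4$ | $m^3$ | $m^{21/8-\eta_0}$ |
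| Verify, $\kappa=O(1)$, $P=\Theta(m)$ | $m^3$ | $m^3$ | $m^{11/4+o(1)}$ |
| Verify, $\kappa=O(1)$, $P=O(1)$ | $m^3$ | $m^2$ | |

## 4 SHARPNESS: RUNNING TIME AND HIGHER-DIMENSIONAL IMAGES

**Running time.** Fix $0\le\alpha\le1$ and $\beta\ge0$. Consider instances with $k=\Theta(m^\alpha)$, $k\le m/2$, and $O(P)$ cells per profile, where $P=m^\beta$. Theorem 4 solves them in $O(\Gamma\log m)$ operations, where

$$\Gamma=m^2\min\{m,kP\}+kmP.$$

If $\alpha=0$ and either $\beta=0$ or $\beta\ge2$, then $\Gamma$ has the order of the input length $m^2+mP$. The next theorem covers every other case.

**Theorem 6 (Conditional optimality).** *Suppose $\alpha>0$ or $0<\beta<2$. If these instances can be verified in $O(\Gamma^{1-\eta})$ operations for some $\eta>0$, even only on full-dimensional signed zones, then 4-cliques in $\nu$-vertex graphs can be detected in $O(\nu^{4-\eta'})$ operations for some $\eta'>0$. The reduction is combinatorial.*

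The combinatorial 4-clique hypothesis asserts that no combinatorial algorithm achieves the latter bound (Abboud et al., 2026, Conjecture 2). Here "combinatorial" has its usual informal meaning, which excludes fast matrix multiplication. The algorithm of Theorem 4 is combinatorial, and Corollary 5 shows that the restriction matters.

**Images of several candidates.** For a point $z$ of a finite union $Q$ of closed polyhedra, the *local cone* is $\{w:z+tw\in Q\text{ for all small }t>0\}$. We call $z$ a *vertex* if its local cone is not invariant under translation along any line.

**Theorem 7 (Sharp complexity in every fixed dimension).** *Fix $d\ge2$. For closed signed $B$ and $|V|=d$, the image $\mathcal Q_V$ has $O_d(m^{d-1})$ vertices, and near each of its points it is a Boolean combination of $O_d(1)$ halfspaces. For every sufficiently large $m$, some full-dimensional signed zone has such an image with $\Omega_d(m^{d-1})$ vertices.*

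Appendices C and D prove these two theorems.

## 5 RELATED WORK

**Verification under shared normalization.** General tree-ensemble verifiers use constrained search (Devos et al., 2021). The closest work is Anonymous (2027). From it we take the problem, the least-range test, the division of an image into patches, and the use of shifted metrics to build examples. Our profile sweep extends their scan of convex polygons to nonconvex pieces. Their Theorem 2 contains the case $d=2$ of Theorem 7. We know of no later improvement of their bounds.

**Geometric tools.** Box feasibility in a closed zone is classical (Krivulin, 2014). We use the $O(n\log n)$ construction of the envelope of $n$ segments (Hershberger, 1989), constant-time range extrema after linear preparation (Bender & Farach-Colton, 2000), and symbolic perturbation (Edelsbrunner & Mücke, 1990). Sharing monotone grid walks, as our quadtree does, is the idea behind rectilinear Steiner arborescences (Rao et al., 1992).

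**Matrix products.** Corollary 5 relies on two external results. Square matrices of order $n$ can be multiplied in $n^{9/4+o(1)}$ operations (OpenAI, 2026; see Pass, 2026, for a rational algorithm). Their max–min product over any totally ordered set can be computed deterministically in $O(n^{21/8-\eta_0})$ operations (Uznański, 2026, Theorem 1.1). Testing prefixes for intersection by blocking and matrix multiplication is also a known technique (Duraj et al., 2020; Uznański, 2026).

## 6 CONCLUSION AND LIMITATIONS

Forced extrema and shared tables bring the geometric cost of exact verification within a logarithm of the classical cubic closure computation. The price is storage: $O(\kappa m^2+N)$ words in place of $O(m^2+N)$. The subcubic bounds assume that the closed matrix is supplied. For extremely unequal profile sizes, the earlier binary-search procedure can cost less than $\Sigma$. We have not implemented the algorithms and claim no measured speedup. Whether the logarithm in Theorem 3 is necessary remains open.

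## REFERENCES

A. Abboud, R. Safier, and N. Wallheimer. Equivalent dichotomies for triangle detection in subgraph, induced, and colored $H$-free graphs. arXiv:2602.23196, 2026.

Anonymous. Exact ranking verification under shared min–max normalization. Submitted to ICLR, 2027.

M. A. Bender and M. Farach-Colton. The LCA problem revisited. *LATIN*, 2000.

L. Devos, W. Meert, and J. Davis. Versatile verification of tree ensembles. *ICML*, 2021.

L. Duraj, K. Kleiner, A. Polak, and V. Vassilevska Williams. Equivalences between triangle and range query problems. *SODA*, 2020.

H. Edelsbrunner and E. P. Mücke. Simulation of simplicity. *ACM Transactions on Graphics*, 9(1):66–104, 1990.

J. Hershberger. Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. *Information Processing Letters*, 33(4):169–174, 1989.

N. Krivulin. A constrained tropical optimization problem: Complete solution and application example. *Contemporary Mathematics*, 616:163–177, 2014.

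OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

R. Pass. Matrix multiplication from polynomial packings: A constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

S. K. Rao, P. Sadayappan, F. K. Hwang, and P. W. Shor. The rectilinear Steiner arborescence problem. *Algorithmica*, 7:277–288, 1992.

P. Uznański. Faster min–max matrix multiplication. arXiv:2612.21213, 2026.

## A LEAST RANGES AND FORCED EXTREMA

*Proof of Lemma 1.* Bounds $L_v\le r_v\le U_v$ are satisfiable in $\mathcal P(B)$ exactly when $L_v-U_w\le B_{vw}$ for all $v,w$. Necessity is immediate. For sufficiency, the vector

$$r_v=\min_w(B_{vw}+U_w)\tag{2}$$

respects the bounds, and closure makes it feasible.

Translate the minimum to zero. Attainment at $T$ with minimum $a$ and maximum $h$ amounts to the following bounds:

- Lower bounds: $r_v\ge0$ for all $v$, $r_v\ge l_vT$ for $v\in V$, and $r_h\ge T$.
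- Upper bounds: $r_w\le T$ for all $w$, $r_w\le u_wT$ for $w\in V$, and $r_a\le0$.

Compare every lower bound with every upper bound. The comparisons that use neither $r_h\ge T$ nor $r_a\le0$ give (C). The others give $c_a=b_h=0$ and (R).

The solutions of (C) form a closed interval bounded below by $-g>0$. Decreasing a positive $T$ preserves (R) and every inequality of (C) with nonnegative right side. Hence an attained box is attained at the least solution, and an inequality with negative right side is tight there. Conversely, if such an inequality is tight at $T$, it fails for all smaller values. □

*Proof of Lemma 2.* Each condition is part of (R), so it is necessary. We prove sufficiency.

*Global.* By (C), some feasible vector satisfies all the bounds above except possibly $r_h\ge T$ and $r_a\le0$. It lies in $[0,T]^m$ and has range at least $-g=T$, so its extrema are $0$ and $T$.

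*Row.* Choose $h$ with $B_{ih}=b_i$. For every $w$, closure gives

$$B_{hw}\ge B_{iw}-b_i=B_{iw}+(1-l_i)T.$$

The middle expression is nonnegative, so $h\in\mathcal H$. Taking $w=i$ gives $B_{hi}\ge(1-u_i)T$. Taking $w=j$ and using $B_{ij}\ge(l_i-u_j)T$ gives $B_{hj}\ge(1-u_j)T$. Taking $w=a$ and using $B_{ia}\ge l_iT$ gives $B_{ha}\ge T$. Thus (R) holds.

*Column.* Choose $a$ with $B_{ai}=c_i$. Closure gives $B_{wa}\ge B_{wi}-c_i=B_{wi}+u_iT$, so $a\in\mathcal A$. Taking $w=i,j,h$ yields $B_{ia}\ge l_iT$, $B_{ja}\ge l_jT$ and $B_{ha}\ge T$ in the same way.

*Cross.* Closure gives $B_{ja}\ge B_{ia}-B_{ij}\ge u_jT\ge l_jT$ and $B_{hi}\ge B_{hj}-B_{ij}\ge(1-l_i)T\ge(1-u_i)T$. □

## B PAIR IMAGES AND COMPLETE VERIFICATION

### B.1 Patches

For a one-point box $z$, each inequality of (C) reads $\ell(z)T\le\gamma$ with $\ell$ affine. For each one with $\gamma<0$, put $\lambda=\ell/\gamma$ and define the convex polytope

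$$\Pi_\lambda=\big\{z\in[0,1]^V:\ \lambda(z)\ge1/(2\bar B),\ \ \ell'(z)\le\gamma'\lambda(z)\text{ for all inequalities }(\ell',\gamma')\text{ of (C)}\big\}.$$

On this *patch*, the least solution of (C) is $1/\lambda(z)$. By Lemma 1, every $\lambda$ is at least $1/\bar B$ on $\mathcal Q_V$, the patches cover $\mathcal Q_V$, and

$$\mathcal Q_V\cap\Pi_\lambda=\Pi_\lambda\cap\bigcup_{(a,h)}\big\{z:\ z_v\le\lambda B_{va},\ 1-z_v\le\lambda B_{hv}\ (v\in V),\ 1\le\lambda B_{ha}\big\}.\tag{3}$$

We call (3) a *piece*. For $V=\{i,j\}$ there are at most six pieces, because $B_{ij}+B_{ji}\ge0$.

Write $(x,y)=(z_i,z_j)$. By Lemma 2, each piece is $\Pi_\lambda\cap M$, where $M$ is the unit square in the global case and otherwise one of the following subsets of it.

- *Row:* $\lambda$ is $(1-x)/|b_i|$ or $(1-y)/|b_j|$, and $M=\bigcup_a\{x\le\lambda B_{ia},\ y\le\lambda B_{ja}\}$. This set is closed under decreasing either coordinate.
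- *Column:* $\lambda$ is $x/|c_i|$ or $y/|c_j|$, and $M=\bigcup_h\{1-x\le\lambda B_{hi},\ 1-y\le\lambda B_{hj}\}$. This set is closed under increasing either coordinate.
- *Cross, say with $B_{ij}<0$:* $\lambda=(y-x)/|B_{ij}|$, and $M=\bigcup_{(a,h)}\{x\le\lambda B_{ia},\ 1-y\le\lambda B_{hj},\ 1\le\lambda B_{ha}\}$. Each member of this union is closed under decreasing $x$ and under increasing $y$.

Only the cross union has more than $m$ members. On its patch, put $\rho=x/\lambda$ and $\sigma=(1-y)/\lambda$. Since $1/\lambda=\rho+\sigma-B_{ij}$, a role *accepts* the point exactly when

$$\rho\le B_{ia},\qquad \sigma\le B_{hj},\qquad \rho+\sigma\le B_{ha}+B_{ij}.\tag{4}$$

### B.2 Selecting linearly many roles

The table of candidate $v$ has two parts.

- It lists $\mathcal A$ by decreasing $B_{va}$. For every prefix and every $h\in\mathcal H$, it stores an $a$ in the prefix that maximizes $B_{ha}$.
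- It lists $\mathcal H$ by decreasing $B_{hv}$. For every prefix and every $a\in\mathcal A$, it stores an $h$ in the prefix that maximizes $B_{ha}$.

Running maxima build the table in $O(m^2)$ operations. The same budget covers $b$, $c$, $g$ and $\bar B$.

**Lemma 8 (Role selection).** *From the tables of $i$ and $j$, one can find in $O(m\log m)$ operations a list of $O(m)$ roles such that every $(\rho,\sigma)$ accepted by some role is accepted by a listed role.*

*Proof.* Let $a_1,a_2,\ldots$ be $i$'s list of $\mathcal A$, and let $h_1,h_2,\ldots$ be $j$'s list of $\mathcal H$. Put $A_p=B_{ia_p}$ and $C_q=B_{h_qj}$, with value $-\infty$ beyond the ends of the lists. Let

$$f(p,q)=B_{ij}+\max\{B_{h_{q'}a_{p'}}:p'\le p,\ q'\le q\},$$

where the maximum is over existing list positions. Given $f(p,q)$ and a maximizing role, one lookup in $j$'s table gives the same data at $(p+1,q)$. One lookup in $i$'s table gives them at $(p,q+1)$.

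Call $(p,q)$ *covered* if $A_p+C_q\le f(p,q)$. Increasing $p$ or $q$ preserves this property.

Let $n$ be the least power of two with $n\ge m$. A square of side $w$ is an index set $[p,p+w)\times[q,q+w)$. It is *mixed* if $(p,q)$ is not covered and $(p+w,q+w)$ is covered. Start from the square of side $n$ at $(1,1)$, and recursively split each mixed square of side greater than one into four. For every visited square, list a role attaining $f(p,q)$.

*Cost.* Two mixed squares of side $w$ cannot have the same value of $p-q$. Otherwise the first corner of the later square would dominate the covered second corner of the earlier one. Since $p-q$ is a multiple of $w$, fewer than $2n/w$ squares of side $w$ are mixed. Hence $O(n/w)$ squares of side $w$ are visited, and $O(n)$ roles are listed. Both corners of a visited square are reached in $O(w)$ lookups from the first corner of its parent, or from $(1,1)$ for the root. Each of the $O(\log n)$ levels therefore costs $O(n)$.

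*Correctness.* Suppose some role accepts $(\rho,\sigma)$. Let $p^*$ be the last index with $A_{p^*}\ge\rho$, and let $q^*$ be the last with $C_{q^*}\ge\sigma$. Then $\rho+\sigma\le f(p^*,q^*)$. Take the leaf square containing $(p^*,q^*)$, with first corner $(p,q)$ and side $w$. We have

$$A_{p+w}+C_{q+w}<\rho+\sigma\le f(p^*,q^*)\le f(p+w,q+w),$$

so its second corner is covered. If $w>1$, the leaf is not mixed, so $(p,q)$ is covered and $\rho+\sigma\le A_p+C_q\le f(p,q)$. If $w=1$, then $(p,q)=(p^*,q^*)$ and again $\rho+\sigma\le f(p,q)$. The role listed for this leaf also has $B_{ia}\ge A_p\ge\rho$ and $B_{hj}\ge C_q\ge\sigma$. It therefore satisfies (4). □

*Proof of Theorem 3.* Restrict the cross union to the listed roles, which does not change its piece. Every $M$ is now a union of $O(m)$ convex polygons of constant size, all closed in the same horizontal and vertical directions. It is therefore the region below, or above, a monotone envelope of $O(m)$ segments over an interval of $x$. Compute the envelope in $O(m\log m)$ operations and intersect with $\Pi_\lambda$ in one pass, keeping segments and isolated points.

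Both $M$ and $\Pi_\lambda$ have interval fibers in both directions, so their intersection does too. As sets, these pieces are those of Anonymous (2027, Proposition 9), who proves that they have $O(m)$ vertices and edges in total. The $\Omega(m^3)$ bound is proved in Appendix C.3. □

### B.3 Open endpoints and witnesses

A cell of $i\in S$ and a cell of $j\notin S$ are *adverse* if their scores and the priority place $j$ above $i$. The set $S$ is invariant exactly when no adverse cell pair is attained.

Move every open cell endpoint inward by a positive infinitesimal $\varepsilon$. A cell pair is attained exactly when the resulting closed box is attained for all sufficiently small real $\varepsilon$. Apart from selections of minima and maxima, each number computed below results from a bounded number of operations on the input. It is thus a rational function of $\varepsilon$ of bounded degree, and a comparison costs $O(1)$. The symbolic run agrees with the run for every sufficiently small real $\varepsilon$, so we may treat cells as closed.

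Given an attained adverse pair, compute the least solution of (C), scan the roles for one satisfying (R), and apply (2). This costs $O(m^2)$ and is done once. Each comparison in this step yields, in constant time, a positive rational bound on $\varepsilon$ below which its outcome is unchanged. Substituting a smaller rational $\varepsilon$, which also keeps both cells nonempty, gives a rational counterexample.

### B.4 Processing the profiles

*Proof of Theorem 4.* Prepare range extrema for all profiles in $O(N)\subseteq O(\Sigma)$ operations. We give two algorithms.

**Long profiles.** Store the tables of the smaller of $S$ and its complement, and build the other tables one at a time. For each compared pair, construct the pieces by Theorem 3.

Fix a piece. Over an interval of $x$, it has the form $\psi_-(x)\le y\le\psi_+(x)$. Here $\psi_+$ is the minimum of a concave function and a monotone function, and $\psi_-$ is the maximum of a convex function and a monotone function. Consequently

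$$\psi_+(x_2)\ge\min\{\psi_+(x_1),\psi_+(x_3)\}\qquad(x_1<x_2<x_3),\tag{5}$$

and $-\psi_-$ satisfies the same inequality.

Before applying the infinitesimal, refine the cells of $i$ so that each vertex abscissa of the piece is a singleton cell. This gives $O(m+P_i)$ ordered cells. Above each cell, the piece is empty or a possibly degenerate trapezoid, whose projection to $y$ is an interval computed in constant time.

By (5), the upper endpoints of the nonempty projections first rise and then fall. The lower endpoints first fall and then rise. Two pointers into the cells of $j$ therefore locate all these intervals in $O(m+P_i+P_j)$ steps. One range maximum per interval detects an adverse pair. The total cost is

$$O(m^3+\kappa m^2\log m+\Sigma),$$

with $O(\kappa m^2+N)$ storage.

**Short profiles.** Work from the side that has $N_*$ cells. For a cell $[l,u]$ of a candidate $i$ on that side, compute in $O(m^2)$ operations

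$$Z(h)=\max_{a\in\mathcal A}\min\{B_{ia}/l,\ B_{ha}\},\qquad Z'(a)=\max_{h\in\mathcal H}\min\{B_{hi}/(1-u),\ B_{ha}\},$$

where division by zero gives $+\infty$.

Let $j$ be on the other side. We compute the set of $y$ for which $[l,u]\times\{y\}$ is attained. With $p=yT$, system (C) becomes seven linear inequalities in $(p,T)$, which imply $T>0$ and $0\le p\le T$. By Lemma 1, it suffices to consider the at most seven segments or rays of this polygon on which an inequality with negative right side is tight. The global segment is attained entirely. On the others, Lemma 2 gives these conditions:

$$\begin{aligned}
\text{row:}\quad&\exists a:\ lT\le B_{ia},\ \ p\le B_{ja};\\
\text{column:}\quad&\exists h:\ (1-u)T\le B_{hi},\ \ T-p\le B_{hj};\\
lT-p=B_{ij}:\quad&\exists h:\ T\le Z(h),\ \ T-p\le B_{hj};\\
p-uT=B_{ji}:\quad&\exists a:\ T\le Z'(a),\ \ p\le B_{ja}.
\end{aligned}$$

On the row segment of $i$, $T$ is constant and we use $p$ as parameter. On the column segment of $i$, $T$ is constant and we use $T-p$. On the remaining four we use $T$, and $p$ is affine in $T$ with slope $1$, $0$, $l$ or $u$.

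In each case, both left sides in the relevant condition are nondecreasing affine functions of the parameter. The condition thus holds exactly up to a threshold, found by one $O(m)$ scan. What remains is empty or a closed segment, bounded because $T\le\bar B$, and $p/T$ maps it onto an interval.

The required set of $y$ is therefore a union of at most seven intervals. Binary searches and range extrema test them in $O(\log N)$ operations. The total cost is $O(N+N_*m(m+\log N))$, with $O(m^2+N)$ storage.

**Choosing an algorithm.** Use the second algorithm when $N_*\le m+\kappa\log m$, and the first otherwise. In the former case, the term $N_*m\log N$ is at most $N_*m^2$ if $\log N\le m$, and is polylogarithmic in $N$ otherwise. This proves (1). If $N_*=O(1)$, then $\Sigma=O(N)$, which gives the last claim. □

### B.5 Matrix products

*Proof of Corollary 5.* (a) Run the long-profile algorithm with only the sorted lists, and simulate its $O(\kappa m^2\log m)$ table lookups. A lookup on $\mathcal A$ asks for the first element of $h$'s list that lies in a given prefix of $i$'s list. Binary search reduces this to $O(\log m)$ tests of whether two prefixes intersect. Lookups on $\mathcal H$ are analogous.

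Fix a block length $\Delta\le m$. There are $O(m^2/\Delta)$ prefixes whose lengths are multiples of $\Delta$. Multiplying their incidence matrix by its transpose decides all their intersections, using $O((m/\Delta)^2)$ products of order $m$. For a general test, round both lengths down and consult this product. Then check the fewer than $2\Delta$ omitted elements against their stored ranks in the other list. The total cost is

$$(m/\Delta)^2m^{9/4+o(1)}+O(\kappa m^2\Delta\log^2m+\Sigma).$$

Take $\Delta=\lceil m^{3/4}\kappa^{-1/3}\rceil$.

(b) For each cell $I=[l,u]$ of each candidate $v$, put $X_{Ia}=B_{va}/l$ and $Y_{hI}=B_{hv}/(1-u)$, again with value $+\infty$ for a zero denominator. Put $W_{ah}=B_{ha}$, and write $\otimes$ for the max–min product. For cells $I$ of $i$ and $J$ of $j$, the row, column and cross conditions of Lemma 2 are, respectively,

$$T\le(X\otimes X^\top)_{IJ},\qquad T\le(Y^\top\otimes Y)_{IJ},\qquad T\le(X\otimes W\otimes Y)_{IJ}.$$

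These matrices require $O((N/m)^2)$ max–min products of order $m$. Each of the $O(N^2)$ cell pairs is then decided in constant time at its least solution of (C), or rejected if there is none. □

## C LOWER BOUNDS

### C.1 Layered zones

Give the candidates heights $s_v$. The height is $0$ on a nonempty bottom layer, $30$ on a nonempty top layer, and $10$ or $20$ on the remaining middle candidates. Put

$$B_{vw}=s_v-s_w+\delta_{vw},$$

where $\delta$ has zero diagonal, has its other entries in $(0,2]$, and satisfies the triangle inequality. Unspecified off-diagonal entries have a default value $\bar\delta$. These always include the entries in bottom rows and top columns.

The matrix $B$ is closed and signed, and $s$ is an interior point of its zone. The sets $\mathcal A$ and $\mathcal H$ are the bottom and top layers. For a point $z$ on middle candidates, write $T=30+\theta$ and $z_vT=s_v+\xi_v$. Then (C) and (R) become

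$$\theta\ge-\bar\delta,\qquad-\bar\delta\le\xi_v\le\theta+\bar\delta,\qquad\xi_v-\xi_w\le\delta_{vw},\tag{6}$$

$$\xi_v\le\delta_{va},\qquad\theta-\xi_v\le\delta_{hv},\qquad\theta\le\delta_{ha}.\tag{7}$$

### C.2 Proof of Theorem 6

**Encoding 4-cliques.** Take a four-partite graph with parts $S,E,O,\mathcal H$. Identify the vertices of $E$ with equally spaced rationals in $(0,1/8]$. The candidates are $\mathcal A=S\times E$ at height $0$, $S$ at height $10$, $O$ at height $20$, and $\mathcal H$ at height $30$. Let $\bar\delta=1$. For $i\in S$, $j\in O$ and $h\in\mathcal H$, set:

- $\delta_{ij}=3/2$ if $ij$ is an edge, and $\delta_{hj}=3/2$ if $hj$ is an edge;
- $\delta_{ia}=3/2+e$ for $a=(i,e)$;
- $\delta_{ha}=3/2-e$ for $a=(i,e)$, if $\{i,e,h\}$ is a triangle.

All off-diagonal entries lie in $[1,2]$, so the triangle inequality holds. Put

$$T_e=\tfrac{63}2-e,\qquad x_e=(\tfrac{23}2+e)/T_e,\qquad y_e=(20+e)/T_e.$$

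Both $x_e$ and $y_e$ increase strictly with $e$.

Each $i\in S$ scores $-e$ at $x_e$ and $1$ elsewhere. Each $j\in O$ scores $-e$ at $y_e$ if $je$ is an edge, and $-1$ elsewhere. All other candidates score $-1$, and ties favor candidates outside $S$. The adverse cell pairs are exactly the points $(x_e,y_{e'})$ with $e'\le e$ and $je'$ an edge.

Suppose $\{i,e,j,h\}$ is a clique. Then $(\xi_i,\xi_j,\theta)=(3/2+e,\ e,\ 3/2-e)$ satisfies (6) and (7) with role $((i,e),h)$. So the adverse point $(x_e,y_e)$ is attained.

Conversely, suppose candidates $i,j$ attain an adverse point $(x_e,y_{e'})$ at range $T$ with role $(a,h)$. By (C),

$$(y_e-x_e)T\ \ge\ (y_{e'}-x_e)T\ \ge\ 10-\delta_{ij}\ \ge\ \tfrac{17}2\ =\ (y_e-x_e)T_e.\tag{8}$$

Thus $T\ge T_e$, with equality only if $e'=e$ and $ij$ is an edge. Next, $x_eT\le B_{ia}$ gives $\delta_{ia}\ge3/2+e$, so $a=(i,e'')$ with $e''\ge e$. Also $T\le B_{ha}$ gives $\delta_{ha}>1$, so $\{i,e'',h\}$ is a triangle and $T\le T_{e''}\le T_e$.

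It follows that $T=T_e$, that $e''=e'=e$, and that $ij$ and $je$ are edges. Finally, $(1-y_e)T_e\le B_{hj}$ gives $\delta_{hj}\ge3/2-2e>1$, so $hj$ is an edge. Hence $S$ is invariant exactly when the graph has no 4-clique.

**Encoding triangles.** For a tripartite graph on $S,E,O$, use a single bottom candidate $a$ and a single top candidate $h$. Keep $\bar\delta$ and $\delta_{ij}$ as above, and set $\delta_{ia}=\delta_{hj}=2$ and $\delta_{ha}=3/2$. Redefine $T_e=63/2$ in the formulas for $x_e$ and $y_e$. Let $i$ score $-e$ at $x_e$ only when $ie$ is an edge.

A triangle $\{i,e,j\}$ gives an attained adverse point through $(\xi_i,\xi_j,\theta)=(3/2+e,\ e,\ 3/2)$. Conversely, $T\le B_{ha}=T_e$ forces equality in (8), so an attained adverse point gives a triangle. This encoding also decides four-partite clique instances whose last part is a single vertex: first delete all edges incident to its non-neighbors.

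**Splitting a large graph.** Take four copies of the vertex set of a $\nu$-vertex graph, and put $n=\lfloor\nu^{1/(1+\beta)}\rfloor$. Cut the copies into blocks whose sizes, rounded up, are either

$$(n^\alpha,\ \min\{n^\beta,n^{1-\alpha}\},\ n,\ n)\qquad\text{or}\qquad(n^\alpha,\ n^\beta,\ n,\ 1).$$

Choose the option with the larger product, and pad with isolated vertices. Encode each quadruple of blocks by the first or the second construction, respectively.

Each instance has $m=\Theta(n)$, $k=\Theta(m^\alpha)$, $k\le m/2$, and $O(P)$ cells per profile. Its numbers have $O(\log\nu)$ bits. The product of the block sizes is $\Theta(\Gamma)$, so there are $O(\nu^4/\Gamma)$ instances.

Writing one instance costs $O(m^2+mP)$. Since $\alpha>0$ or $0<\beta<2$, this is $O(\Gamma^{1-\eta_1})$ for some $\eta_1>0$. The total cost is $O(\nu^4\Gamma^{-\min\{\eta,\eta_1\}})$, and $\Gamma=\nu^{\Omega(1)}$. □

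### C.3 Reading and writing pair images

In the first encoding, take $|S|=|O|=1$ and $|E|=|\mathcal H|=n$. Include all edges except those between $E$ and $\mathcal H$. Adding any one edge $eh$ changes one entry of $B$ and adds $(x_e,y_e)$ to the pair image. A deterministic construction must therefore read all $n^2=\Omega(m^2)$ of these entries.

For the total size, take a zone on $\Theta(m)$ candidates in which $\mathcal Q_{ij}$ has $\Omega(m)$ vertices (Appendix D.2 with $d=2$). Duplicate the row and column of $i$, and those of $j$, $\Theta(m)$ times each. The matrix stays closed, and each copy has the same raw value as its original. Thus $\Omega(m^2)$ pairs have images with $\Omega(m)$ vertices.

## D IMAGES OF $d$ CANDIDATES

### D.1 The upper bound in Theorem 7

We use two elementary facts. If a set is locally a Boolean combination of halfspaces, then each vertex is the unique common point of the bounding hyperplanes through it. A nonsingular projective map transforms local cones by its derivative, so it preserves vertices.

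Call the $O_d(1)$ hyperplanes defining the patches *walls*. Call the $O_d(m)$ hyperplanes $z_v=\lambda B_{va}$ and $1-z_v=\lambda B_{hv}$ *sides*. Equations that do not define hyperplanes are discarded. Every $\lambda$ is positive on $\mathcal Q_V$, so a point of $\mathcal Q_V$ lies on only $O_d(1)$ distinct sides.

**Local structure.** Consider the arrangement of walls and sides. Each relatively open face either lies in a patch or misses all patches. On a face in $\Pi_\lambda$, the set of roles satisfying the side inequalities in (3) is constant. On that face, $\mathcal Q_V$ is therefore empty or is cut out by the single inequality $1\le\lambda B_{ha}$, for the role in this set with the largest $B_{ha}$.

A face $G$ that meets $\mathcal Q_V$ lies in $O_d(1)$ hyperplanes. It is thus in the closure of $O_d(1)$ faces. These faces form a neighborhood of $G$ and are distinguished there by the hyperplanes containing $G$. On that neighborhood, $\mathcal Q_V$ is a Boolean combination of $O_d(1)$ halfspaces. This proves the local assertion and shows that $G$ contains $O_d(1)$ vertices.

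**Vertices on walls.** A wall has dimension $d-1$, so it contains $O_d(m^{d-1})$ faces of the arrangement. The walls therefore carry $O_d(m^{d-1})$ vertices.

**Other vertices.** Any other vertex is interior to a patch. That patch is not the global one, which lies inside $\mathcal Q_V$ by the argument for the global case of Lemma 2.

Use the projective coordinates $p_v=z_v/\lambda$ and $T=1/\lambda$. They satisfy one equation, of the form $p_i=T+b_i$, $p_i=-c_i$ or $p_i=p_j+B_{ij}$. Eliminate $p_i$. The union in (3) becomes a union $U\subseteq\mathbb R^d$ of polyhedra defined by upper bounds on the forms

$$T,\qquad p_v,\qquad T-p_v\qquad(v\in V\setminus\{i\}).$$

Each form other than $T$ occurs with at most $2m$ different bounds.

At a vertex of $U$, for every $v\ne i$, one of $p_v$ and $T-p_v$ equals one of its bounds. Otherwise $U$ would be locally invariant in the $p_v$ direction. All vertices therefore lie on at most $(4m)^{d-1}$ lines, each parametrized by $T$.

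Along such a line, every form has slope $0$ or $1$. Translating backward along it maps $U$ into itself, so the local cones shrink as $T$ increases. If two vertices on the line had the same cone, every point between them would have that cone and be a vertex. This is impossible, because there are finitely many vertices. Only $O_d(1)$ cones can be built from $2d-1$ fixed forms, so each line carries $O_d(1)$ vertices. Summing over the patches gives $O_d(m^{d-1})$. □

### D.2 The lower bound in Theorem 7

Take boxes $K_t=\prod_{v=1}^{d-1}[\zeta^-_{tv},\zeta^+_{tv}]\subseteq[0,1/10]^{d-1}$. Build a layered zone with a bottom candidate $a_t$ and a top candidate $h_t$ for each box. The middle candidates are $V=\{0,\ldots,d-1\}$, with $s_0=10$ and $s_v=20$ for $v\ge1$. Let $\bar\delta=3/2$ and set

$$\delta_{01}=1,\qquad\delta_{h_ta_t}=2,\qquad\delta_{0a_t}=\tfrac32+\zeta^+_{t1},\qquad\delta_{h_t1}=\tfrac32-\zeta^-_{t1},$$

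$$\delta_{va_t}=1+\zeta^+_{tv},\qquad\delta_{h_tv}=1-\zeta^-_{tv}\qquad(v\ge2).$$

Apart from the entries $\delta_{h_ta_t}$, all off-diagonal entries lie in $[0.9,1.6]$. Every two-step path has length at least $1.8$. From $h_t$ to $a_t$, it has length $2+\zeta^+_{tv}-\zeta^-_{tv}\ge2$ through $v\ge2$, and at least $2.8$ through any other candidate. So the triangle inequality holds.

Consider the cross patch of $B_{01}=-9$, on which $\xi_0=\xi_1+1$. Write $\xi_1=1/2+\zeta_1$ and $\xi_v=1+\zeta_v$ for $v\ge2$. By (7), the set $U$ of Appendix D.1 lies in $\{\theta\le2\}$, and its section at $\theta=2$ is exactly $\{\zeta\in\bigcup_tK_t\}$.

On this section all other inequalities in (6) are strict, $T=\bar B$, and $z\in(0,1)^V$. Its points are therefore interior to the patch, where $\mathcal Q_V$ is projectively equivalent to $U$. Every vertex of the section is a vertex of $U$, because a line preserving the local cone of $U$ must be parallel to $\{\theta=2\}$.

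Now use the standard grid of slabs. For each of the $d-1$ directions, take $q$ disjoint boxes that are thin in that direction and span $[0,1/10]$ in the others. Their union leaves at least $(q-1)^{d-1}$ box-shaped holes, and the corners of these holes are distinct vertices. The zone has $d+2(d-1)q$ candidates, and extra middle candidates with default entries give the remaining values of $m$. Hence $\mathcal Q_V$ has $\Omega_d(m^{d-1})$ vertices. □
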